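\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the closed form test set\\ for a series-parallel system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castro, Gago, Hartillo, Puerto and Ucha minimize the cost of a reliable series-parallel system by means of an explicit reduced Gr\"obner basis for a linear relaxation of the problem. We give a short, self-contained proof of their formula. It rests on one observation: two nonnegative numbers whose product is zero are determined by their difference. The argument needs no case analysis, and it treats at once every term order for which the formula holds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A series-parallel system works as long as each of its subsystems has a working component. Spare components make it more reliable, but also more expensive, and the redundancy allocation problem asks for the cheapest design that reaches a prescribed reliability. Problems of this kind are NP-hard \cite{chern}. When a subsystem may mix several types of components, exact methods have been built on dynamic programming \cite{dynamic} and on Lagrangian relaxation \cite{ruan}.

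An algebraic line of work starts with Conti and Traverso \cite{conti}, who solved integer linear programs with Gr\"obner bases. Tayur et al.\ \cite{tayur} handled an additional nonlinear constraint by walking back from the optimum of a linear relaxation along the vectors of a test set. Castro et al.\ \cite{castro} applied this method to redundancy allocation. Their main result \cite[Thm.~1]{castro} lists the reduced Gr\"obner basis of the relaxation, so that the test set is available without computation.

The proof in \cite{castro}, which is modelled on \cite[Thm.~4]{tayur}, is the only one known to us.\footnote{All our comments refer to the arXiv text \cite{castro}. We have not consulted the journal version \cite{journal}.} It divides the integer kernel of the constraint matrix into three classes, studies the binomials of each class under a lexicographic order, and then passes to the order induced by the cost.

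Here we look at a single feasible point instead. If no vector of the proposed test set can be subtracted from it, then one linear identity gives all its coordinates. Such a point is therefore unique, and the theorem follows for both orders together. Deducing the Gr\"obner property from a uniqueness statement of this kind is a standard technique, see \cite[Ch.~4--5]{sturmfels} or, for an instance, \cite{ohsugi}; we include the few lines that it takes. The point that we find is the classical greedy solution of an allocation problem with upper bounds (see \cite{federgruen}). Our contribution is only the short way of linking these ideas to the basis of \cite{castro}.

Section~\ref{sec:model} describes the model and its relaxation, and Section~\ref{sec:review} fixes the algebraic vocabulary. The theorem is proved in Section~\ref{sec:theorem}, where we also compare the two proofs. Section~\ref{sec:conclusion} closes the paper.

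\section{The model and its relaxation}\label{sec:model}

We keep the notation of \cite{castro}.
\begin{itemize}
\item The system has $n$ subsystems. Subsystem $i$ offers $k_i$ types of components, and $N=k_1+\cdots+k_n$.
\item Type $j$ of subsystem $i$ has reliability $r_{ij}$ and cost $c_{ij}\in\mathbb N=\{0,1,2,\ldots\}$. The types are numbered so that $c_{i1}\ge\cdots\ge c_{ik_i}$.
\item A design uses $x_{ij}$ components of this type, where $0\le x_{ij}\le u_{ij}$ and $\sum_j x_{ij}\ge1$.
\end{itemize}
The aim is to minimize $\sum_{i,j}c_{ij}x_{ij}$ among the designs whose reliability $\prod_i\bigl(1-\prod_j(1-r_{ij})^{x_{ij}}\bigr)$ is at least $R_0$. The relaxation $(LRP)$ replaces this last requirement by $\sum_{i,j}c_{ij}x_{ij}\le c^0$, where $c^0$ is the cost of some reliable design.

With slack variables $d_i$, $t_{ij}$ and $b$, there are $s=2N+n+1$ variables $\bm z=(\bm x,\bm d,\bm t,b)$. From now on these letters denote indeterminates, and the corresponding capitals denote the coordinates of a point $\alpha=(X,D,T,B)\in\mathbb N^s$. The constraints become
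\begin{align}
\sum_{j=1}^{k_i}X_{ij}-D_i&=m_i, && i=1,\ldots,n,\label{eq:demand}\\
X_{ij}+T_{ij}&=u_{ij}, && i=1,\ldots,n,\quad j=1,\ldots,k_i,\label{eq:bounds}\\
\sum_{i,j}c_{ij}X_{ij}+B&=c^0,\label{eq:budget}
\end{align}
with $m_i=1$. Let $A$ be the matrix of this system.

A \emph{fiber} is the set of solutions in $\mathbb N^s$ of \eqref{eq:demand}--\eqref{eq:budget} for an arbitrary choice of integers $m_i$, $u_{ij}$, $c^0$. Within a fiber, $X$ determines $D$, $T$ and $B$. Since $0\le X_{ij}\le u_{ij}$, every fiber is finite.

\section{A review on Gr\"obner bases and toric ideals}\label{sec:review}

Only definitions are needed, and they can be found in \cite{sturmfels}. We work in the polynomial ring $\mathbb R[\bm z]$, and we identify a point $\alpha$ with the monomial $\bm z^\alpha$ when we compare points.

\subsection{Gr\"obner bases}

A \emph{term order} $\prec$ is a total order on $\mathbb N^s$ which is preserved by translations and has $0$ as its least element. The largest monomial of a nonzero polynomial is its \emph{initial monomial}. Two orders occur in \cite{castro}:
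\begin{enumerate}
\item The order $>$ compares the blocks $X,D,T,B$ in turn, each of them lexicographically. In the first block, $x_{11}>\cdots>x_{1k_1}>x_{21}>\cdots>x_{nk_n}$.
\item The order $<_{\bm c}$ compares the costs $\sum_{i,j}c_{ij}X_{ij}$, and uses $>$ to break ties.
\end{enumerate}
A finite subset $\mathcal G$ of an ideal is a \emph{Gr\"obner basis} if the initial monomial of each nonzero element of the ideal is divisible by that of some element of $\mathcal G$. It is \emph{reduced} if the initial monomial of each element of $\mathcal G$ has coefficient $1$ and divides no monomial of any other element.

\subsection{Toric ideal and test set}

The \emph{toric ideal} $I_A$ is generated by the binomials $\bm z^\alpha-\bm z^\beta$ with $A\alpha=A\beta$. A monomial multiple of such a binomial has the same form, so they also span $I_A$ as a vector space. Hence
\begin{equation}\label{eq:sum}
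\text{the coefficients of any $f\in I_A$ add up to zero over each fiber.}
\end{equation}
A \emph{test set} is a set of vectors $g\in\mathbb Z^s$ with $Ag=0$ such that the following holds. From any point of a fiber, other than the least one, some $g$ can be subtracted to give a smaller point of the fiber. From the least one, no $g$ can be subtracted without leaving $\mathbb N^s$.

\section{The test set of the relaxation}\label{sec:theorem}

Let $\mathcal G$ consist of the following binomials, for $i=1,\ldots,n$:
$$
\begin{array}{ll}
\underline{x_{ik}d_i}-t_{ik}b^{c_{ik}}, & 1\le k\le k_i,\\ \noalign{\medskip}
\underline{x_{iq}t_{ip}}-x_{ip}t_{iq}b^{c_{iq}-c_{ip}},\quad & 1\le q<p\le k_i.
\end{array}
$$
The first kind removes a component, and the second exchanges a component for one that costs no more. In both kinds, the two exponent vectors give the same left-hand sides in \eqref{eq:demand}--\eqref{eq:budget}, so $\mathcal G\subset I_A$.

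\begin{theorem}[{cf.\ \cite[Thm.~1]{castro}}]\label{thm:main}
Let $\prec$ be any term order for which the underlined monomials are the initial ones. Then $\mathcal G$ is the reduced Gr\"obner basis of $I_A$ for $\prec$. In particular, this holds for the orders $>$ and $<_{\bm c}$.
\end{theorem}

\begin{proof}
Call a point $\alpha$ \emph{standard} if no underlined monomial divides $\bm z^\alpha$.
\begin{enumerate}
\item \emph{A fiber has at most one standard point.} Let $(X,D,T,B)$ be one. Given $i$ and $1\le q\le k_i$, put
$$
P=\sum_{j\le q}X_{ij},\qquad Q=D_i+\sum_{p>q}T_{ip}.
$$
Then $PQ=0$, since all the products $X_{ij}D_i$, and $X_{ij}T_{ip}$ with $j<p$, vanish at a standard point. Subtracting from \eqref{eq:demand} the equations $X_{ip}+T_{ip}=u_{ip}$ with $p>q$ gives $P-Q=m_i-\sum_{p>q}u_{ip}$. As $P,Q\ge0$, we get $P=\max\{0,P-Q\}$, that is,
\begin{equation}\label{eq:optimum}
X_{i1}+\cdots+X_{iq}=\max\Bigl\{0,\;m_i-\sum_{p>q}u_{ip}\Bigr\}.
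\end{equation}
These partial sums determine $X$, and hence the point.

\item \emph{$\mathcal G$ is a Gr\"obner basis.} The least point of a fiber is standard, because replacing an underlined factor by the other monomial of its binomial would give a smaller point of the same fiber. By step~1, no other point of the fiber is standard. Now let $\bm z^\alpha$ be the initial monomial of a nonzero $f\in I_A$. By \eqref{eq:sum}, $f$ has a second monomial in the fiber of $\alpha$, so $\alpha$ is not the least point of that fiber. Thus an underlined monomial divides $\bm z^\alpha$.

\item \emph{$\mathcal G$ is reduced.} The underlined monomials have coefficient $1$. They are distinct and of degree two, so none divides another. None divides $t_{ik}b^{c_{ik}}$, which has no $x$ variable, or $x_{ip}t_{iq}b^{c_{iq}-c_{ip}}$, which has no $d$ variable and has $q<p$.
\end{enumerate}
Finally, $>$ selects the underlined monomials because $x_{ik}>1$ and $x_{iq}>x_{ip}$. So does $<_{\bm c}$, because $c_{ik}\ge0$, $c_{iq}\ge c_{ip}$, and ties are broken by $>$.
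\end{proof}

Step~1 replaces the three cases of \cite{castro}. It does not mention a term order, so nothing has to be transferred from $>$ to $<_{\bm c}$. In particular, we never have to decide which monomial of a general binomial of $I_A$ is the initial one. That is the delicate point of the original argument. Its third case takes the initial monomial to be the one containing the first $d$ variable that occurs, and this can fail. For $n=1$ and $(c_{11},c_{12})=(2,1)$, the binomial
$$
x_{12}^2d_1t_{11}-x_{11}t_{12}^2\in I_A
$$
has initial monomial $x_{11}t_{12}^2$ for both orders. The statement of \cite{castro} is not affected, as Theorem~\ref{thm:main} shows.

The hypothesis on $\prec$ is also necessary, since the initial coefficients of a reduced basis equal $1$. So Theorem~\ref{thm:main} covers every term order, and in particular every rule for breaking ties in the cost, for which its conclusion is true. It would not be enough to prescribe only how the variables are ranked. Take $n=2$, $k_1=k_2=1$, $c_{11}=c_{21}=2$, and an order that compares total degrees first. The initial monomials of $\mathcal G$ are then $t_{11}b^2$ and $t_{21}b^2$, and neither divides a monomial of $x_{11}d_1t_{21}-x_{21}d_2t_{11}\in I_A$.

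The proof also gives directly what the walk back procedure needs. The two monomials of an element $\underline{\bm z^\mu}-\bm z^\nu$ of $\mathcal G$ are coprime, so $\mu-\nu$ can be subtracted from $\alpha$ within $\mathbb N^s$ exactly when $\bm z^\mu$ divides $\bm z^\alpha$. By step~2, the vectors $\mu-\nu$ form a test set for $<_{\bm c}$. Moreover, \eqref{eq:optimum} describes the optimum of every nonempty fiber, and for $m_i=1$ this is the point where the procedure starts.

\section{Conclusion}\label{sec:conclusion}

We have derived the Gr\"obner basis of Castro et al.\ from the definitions alone. At a standard point, the sums $P$ and $Q$ have product zero and a difference fixed by the constraints. This one fact yields the basis for all the admissible term orders, the test set, and the optimum of the relaxation for every feasible right-hand side.

\end{document}
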